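\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\argmin}{\mathop{\arg\min}}
\numberwithin{equation}{section}

\title{Boosting the Confidence of $L_2$-Stable Learning Algorithms:\\ A Proof without Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{yuan2022} showed that subbagging turns an $L_2$-stable randomized learning algorithm into one with an exponential generalization bound. Their proof rests on a second moment estimate. The known route to that estimate replaces the losses by conditionally centered surrogates, transfers stability to the surrogates, and shows that they are weakly correlated. We give a proof with no surrogates. It uses one fact: exchanges of training points with their ghost copies are commuting symmetries of the data. One summation by parts then leaves, off the diagonal, exactly the differences that appear in the definition of stability. We recover the theorem for its whole range of parameters, with explicit constants. Hoeffding's inequality is the only result quoted in its proof.
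\end{abstract}

\section{Introduction}

A randomized learning algorithm $A$ takes a sample $S=(Z_1,\dots,Z_N)$, drawn i.i.d.\ from a distribution $\mathcal D$ on $\mathcal Z$, and an independent random seed $\xi$. It returns a model $A(S)\in\mathcal W$. For a loss $\ell:\mathcal W\times\mathcal Z\to[0,M]$, the population and empirical risks of a model $w$ are
\[
R(w):=\E_{Z\sim\mathcal D}[\ell(w;Z)],\qquad R_S(w):=\frac1N\sum_{i=1}^N\ell(w;Z_i).
\]
Stability theory bounds the gap between the two risks through the effect of replacing one training point. If that effect is small only in mean square, a single run of $A$ may fail with appreciable probability. \citet{yuan2022} deal with this by the following procedure, an instance of the confidence-boosting method of \citet{schapire1990}.

\medskip\noindent\textbf{Subbagging.} Let $K$ divide $N$. Split $S$, without looking at the data, into disjoint blocks $S_1,\dots,S_K$ of size $N/K$. Run $A$ on the blocks with independent seeds to obtain $w_1,\dots,w_K$. Return $w_{k^*}$, where
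\begin{equation}\label{eq:select}
k^*\in\argmin_{k\in[K]}\left|R_{S\setminus S_k}(w_k)-R_{S_k}(w_k)\right|.
\end{equation}

\subsection{Prior Results}\label{sec:prior}

Write $\gamma_n$ for the $L_2$-stability parameter of $A$ at sample size $n$ (Definition~\ref{def:stab}), and $\lesssim$ for inequality up to a universal constant. The main theorem of \citet[Theorem~1]{yuan2022} says that if $\alpha,\delta\in(0,1)$ and $K\ge\frac{1}{1-\alpha}\log(4/\delta)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:YL}
|R(w_{k^*})-R_S(w_{k^*})|\lesssim\frac{1}{\alpha K}\left(\gamma_{N/K}+M\sqrt{\frac KN}\right)+M\sqrt{\frac{\log(K/\delta)}{N}}.
\end{equation}
The difficulty is to show that one run on $n$ points has a gap of order $\gamma_n+M/\sqrt n$. A direct expansion of the squared gap gives $\sqrt{M\gamma_n}$ in place of $\gamma_n$ \citep{bousquet2002}. The linear dependence is due to \citet{feldman2018}, under uniform stability. The simplest derivation we know is that of \citet[Lemma~7 and Section~5]{bousquet2020}, which \citet{yuan2022} adapt to $L_2$-stability. It has four steps.
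\begin{enumerate}
\item[(i)] Use conditional expectations to construct surrogates $g_i$ for $R(A(S))-\ell(A(S);Z_i)$ that satisfy $\E_{Z_i}[g_i]=0$.
\item[(ii)] Bound the error made in passing to the surrogates.
\item[(iii)] Show that stability passes from the loss to the population risk, and from these to the $g_i$.
\item[(iv)] With $S^{(j)}$ denoting $S$ after resampling $Z_j$, check that three mixed terms vanish, so that
\begin{equation}\label{eq:BKZ}
\E[g_i(S)g_j(S)]=\E\left[\big(g_i(S)-g_i(S^{(j)})\big)\big(g_j(S)-g_j(S^{(i)})\big)\right],\qquad i\ne j.
\end{equation}
\end{enumerate}
The recent sharp moment bounds of \citet{nguyen2026a,nguyen2026b} also reach learning algorithms through the reduction (i)--(iii).

\medskip\noindent\textbf{Question.} Can \eqref{eq:YL} be proved from the losses themselves, without this reduction?

\subsection{Overview of Our Results}

It can. Let $D_if$ be the change in a random variable $f$ when $Z_i$ is \emph{exchanged} with a ghost point $Z_i'$. An exchange, unlike a replacement, is its own inverse. The operators $D_i$ are therefore self-adjoint, and they commute, so that
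\[
\E[D_if\cdot D_jg]=\E[D_jf\cdot D_ig].
\]
We take $f$ and $g$ to be the losses of $A(S)$ at $Z_i'$ and $Z_j'$, with $i\ne j$. The factors on the left are the $i$th and $j$th terms of the test--train gap, each up to one stability increment. The factors on the right are stability increments. Steps (i) and (iii) disappear, step (ii) becomes a pointwise identity, and step (iv) becomes the line above.

\medskip\noindent\textbf{Main results.}
\begin{itemize}
\item \emph{One run.} The gap has $L_2$-norm at most $2\gamma_n+M/\sqrt n$ (Lemma~\ref{lem:key}).
\item \emph{Subbagging.} The bound \eqref{eq:YL} holds with explicit constants (Theorem~\ref{thm:main}), as does its excess risk counterpart (Theorem~\ref{thm:excess}).
\end{itemize}
The rates are known, and the cancellation behind our identity is the one expressed by \eqref{eq:BKZ}. Our contribution is to obtain it without centering. The passage from one run to subbagging is a shortened form of the argument of \citet{yuan2022}. The complete proof of \eqref{eq:YL} is in Appendices~\ref{app:key} and~\ref{app:main}.

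\section{Exponential Generalization Bounds without Centering}\label{sec:general}

\subsection{Preliminaries and a Key Lemma}

\textbf{Notation.} We write $[n]:=\{1,\dots,n\}$ and $\|Y\|_2:=(\E[Y^2])^{1/2}$, where the expectation covers data and seeds. Logarithms are natural and all maps are measurable. The algorithm may depend on the order of its sample. In this subsection $S=(Z_1,\dots,Z_n)$ has a generic size $n$, the ghost sample $S'=(Z_1',\dots,Z_n')$ is an independent copy of it, and $S^{(j)}$ is $S$ with $Z_j'$ in place of $Z_j$.

\begin{definition}[$L_2$-Stability]\label{def:stab}
Define the stability increments
\[
d_{ij}:=\ell(A(S);Z_i')-\ell(A(S^{(j)});Z_i'),\qquad i,j\in[n],
\]
with the same seed in both runs. We say that $A$ has $L_2$-stability $\gamma_n$ if $\|d_{ij}\|_2\le\gamma_n$ for all $i,j$.
\end{definition}

\begin{remark}
This asks no more than \citet{yuan2022} use. Their Definition~1, which follows \citet{kale2011}, does not specify how the evaluation point is coupled with the samples. Their proof applies it at an independent point (our case $i\ne j$), at the replacement point (our case $i=j$; see their display (B.2)), and also at the other training points, which we do not need.

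The case $i=j$ cannot be omitted. Let $\mathcal D$ be uniform on $[0,1]$, let $A$ store its sample, and let the loss be $0$ at stored points and $1$ elsewhere. The increments at any independent or fixed point vanish almost surely. Yet the left side of \eqref{eq:YL} equals $1/K$ however large $N$ is.
\end{remark}

The following lemma is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
If $A$ has $L_2$-stability $\gamma_n$ and $\ell$ takes values in $[0,M]$, then
\[
\|R(A(S))-R_S(A(S))\|_2\le\|R_{S'}(A(S))-R_S(A(S))\|_2\le2\gamma_n+\frac{M}{\sqrt n}.
\]
\end{lemma}

\begin{remark}
The corresponding bound in \citet[Lemma~1]{yuan2022} is $3\gamma_n+2M/\sqrt n$, for a loss whose $L_2$-norm is at most $M$. Under that weaker assumption the diagonal terms in \eqref{eq:square} are at most $4M^2$, and our proof gives $2\gamma_n+2M/\sqrt n$.
\end{remark}

\begin{remark}
Since nothing is centered, the second inequality in Lemma~\ref{lem:key} does not use independence of the data. It holds for any law of $(S,S')$ that is invariant under the exchanges $Z_i\leftrightarrow Z_i'$ and under which $\|d_{ij}\|_2\le\gamma_n$. This includes a uniformly random ordering of $2n$ fixed points, as in transductive learning.
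\end{remark}

\subsection{Main Results}

We return to a sample $S$ of size $N$, split into $K$ blocks.

\begin{theorem}\label{thm:main}
Let $A$ have $L_2$-stability $\gamma_{N/K}$ at sample size $N/K$, and let $\ell$ take values in $[0,M]$. If $\delta\in(0,1)$ and $K\ge\log(4/\delta)$, then with probability at least $1-\delta$ over the data and the seeds, the model selected by \eqref{eq:select} satisfies
\[
|R(w_{k^*})-R_S(w_{k^*})|\le\frac2K\left(2\gamma_{N/K}+M\sqrt{\frac KN}\right)+\frac32M\sqrt{\frac{\log(4K/\delta)}{N}}.
\]
\end{theorem}

\begin{proof}[Proof in sketch]
By Lemma~\ref{lem:key}, each run generalizes on its own block with probability at least $3/4$, and the runs are independent. By Hoeffding's inequality, all the validation risks are accurate. The gap on $S$ is the validation gap plus $1/K$ times the difference whose absolute value \eqref{eq:select} minimizes. The full proof is in Appendix~\ref{app:main}.
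\end{proof}

\begin{remark}
Theorem~\ref{thm:main} gives \eqref{eq:YL} for every $\alpha\in(0,1)$. Indeed, $K\ge\frac1{1-\alpha}\log(4/\delta)$ implies our condition on $K$, and $1\le1/\alpha$. Moreover $K\ge\log4$ forces $K\ge2$, so $\log(4K/\delta)\le3\log(K/\delta)$.
\end{remark}

\subsection{On Excess Risk Bounds}

Let $w^*$ minimize $R$, and let $\Delta_{\mathrm{opt}}:=\E[R_{S_1}(w_1)-\inf_{w\in\mathcal W}R_{S_1}(w)]$ be the mean optimization error of one run. The same ingredients give Theorem~2 of \citet{yuan2022} in the following form; see Appendix~\ref{app:excess}.

\begin{theorem}\label{thm:excess}
Under the assumptions of Theorem~\ref{thm:main}, let $\hat k\in\argmin_{k\in[K]}R_{S\setminus S_k}(w_k)$. Then with probability at least $1-\delta$,
\[
R(w_{\hat k})-R(w^*)\le3\left(\gamma_{N/K}+\Delta_{\mathrm{opt}}\right)+2M\sqrt{\frac{\log(4K/\delta)}{N}}.
\]
\end{theorem}

\section{Implications for SGD}\label{sec:sgd}

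Suppose that $\mathcal W$ lies in a Euclidean space and that the loss is $G$-Lipschitz in the model. Then $|d_{ij}|\le G\|A(S)-A(S^{(j)})\|$ for all $i$ and $j$, including $i=j$. Hence Definition~\ref{def:stab} holds with
\[
\gamma_n=G\max_{j\in[n]}\left(\E\|A(S)-A(S^{(j)})\|^2\right)^{1/2}.
\]
This mean square distance is the quantity that \citet[Appendices~C and~D]{yuan2022} estimate for stochastic gradient descent (SGD), with both convex and non-convex losses. Estimates of that kind can be inserted in Theorems~\ref{thm:main} and~\ref{thm:excess} as they stand.

\section{Other Related Work}

Exchanging points with a ghost sample is the symmetrization device of \citet{vapnik1971}. In stability theory, a single exchange gives the classical formula for the \emph{mean} gap \citep{bousquet2002,shalev2010}, and \eqref{eq:split} is that formula before expectations are taken. The interchange of indices in \eqref{eq:square} is a finite form of the Skorohod isometry of Malliavin calculus; see \citet{privault2008} for Bernoulli sequences.

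\citet{nguyen2026a} removed the factor $\log n$ from the moment inequality of \citet{bousquet2020}. They antisymmetrize under ghost exchanges, as we do, but apply this to functions that have already been centered. Their Hilbert space extension \citep{nguyen2026b} uses difference operators and self-adjointness, again for centered functions. Both papers treat all moments of order $p\ge2$ and assume stability uniformly over the data. \citet{yuan2023a} prove exponential bounds under $L_q$-stability.

Confidence-boosting was applied to the excess risk of stable algorithms by \citet{shalev2010}. \citet{yuan2023b} study it under a stability notion that is uniform in the data and mean square in the seed.

\section{Conclusions}

The subbagging theorem of \citet{yuan2022} follows from one summation by parts on the losses, together with the inequalities of Chebyshev and Hoeffding. The summation by parts is specific to the second moment, which is all that subbagging requires. We make no claim to simplify the higher moment bounds for a single run.

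\appendix

\section{An Auxiliary Lemma}

\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeffding}
If $\bar X$ is the average of $m$ independent random variables with values in $[0,M]$, then $\Prob(|\bar X-\E\bar X|>\varepsilon)\le2\exp(-2m\varepsilon^2/M^2)$ for all $\varepsilon>0$.
\end{lemma}

\section{Proofs for the Results in Section~\ref{sec:general}}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
The first inequality is Jensen's, since $R(A(S))$ is the mean of $R_{S'}(A(S))$ over $S'$.

For a function $f$ of $(S,S',\xi)$, let $\tau_if$ be $f$ with the arguments $Z_i$ and $Z_i'$ exchanged, and put $D_if:=f-\tau_if$. The exchanges are commuting involutions that preserve the law of $(S,S',\xi)$. Hence the $D_i$ commute and are self-adjoint on $L_2$, which gives
\[
\E[D_if\cdot D_jg]=\E[f\cdot D_iD_jg]=\E[D_jf\cdot D_ig].
\]
Let $v_i:=\ell(A(S);Z_i')$. Then $|D_iv_i|\le M$, and $D_jv_i=d_{ij}$ for $j\ne i$. By the last display and Cauchy--Schwarz,
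\begin{equation}\label{eq:square}
\Big\|\sum_{i=1}^nD_iv_i\Big\|_2^2=\sum_{i\ne j}\E[d_{ij}d_{ji}]+\sum_{i=1}^n\|D_iv_i\|_2^2\le n^2\gamma_n^2+nM^2.
\end{equation}
Adding and subtracting $\tau_iv_i=\ell(A(S^{(i)});Z_i)$ gives
\begin{equation}\label{eq:split}
\ell(A(S);Z_i')-\ell(A(S);Z_i)=D_iv_i+\tau_id_{ii}.
\end{equation}
Average over $i$. Since $\|\tau_id_{ii}\|_2=\|d_{ii}\|_2\le\gamma_n$, the triangle inequality and \eqref{eq:square} yield
\[
\|R_{S'}(A(S))-R_S(A(S))\|_2\le\sqrt{\gamma_n^2+M^2/n}+\gamma_n\le2\gamma_n+\frac M{\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $\sigma:=2\gamma_{N/K}+M\sqrt{K/N}$ and $\varepsilon:=M\sqrt{\log(4K/\delta)/N}$. Denote the training and validation gaps of the $k$th run by
\[
a_k:=R(w_k)-R_{S_k}(w_k),\qquad b_k:=R(w_k)-R_{S\setminus S_k}(w_k).
\]
The $a_k$ are independent, and $\Prob(|a_k|>2\sigma)\le1/4$ by Lemma~\ref{lem:key} and Chebyshev's inequality. The sample $S\setminus S_k$ is independent of $w_k$, and it has at least $N/2$ points because $K\ge\log4>1$. Lemma~\ref{lem:hoeffding}, applied conditionally on $w_k$, gives $\Prob(|b_k|>\varepsilon)\le2e^{-N\varepsilon^2/M^2}=\delta/(2K)$. So outside an event of probability at most $4^{-K}+\delta/2\le\delta$,
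\[
\min_{k\in[K]}|a_k|\le2\sigma\qquad\text{and}\qquad\max_{k\in[K]}|b_k|\le\varepsilon.
\]
The rule \eqref{eq:select} minimizes $|a_k-b_k|$, so in this case $|a_{k^*}-b_{k^*}|\le2\sigma+\varepsilon$. Since $R_S=\frac1KR_{S_k}+(1-\frac1K)R_{S\setminus S_k}$ for every $k$,
\[
|R(w_{k^*})-R_S(w_{k^*})|=\left|b_{k^*}+\frac{a_{k^*}-b_{k^*}}{K}\right|\le\varepsilon+\frac{2\sigma+\varepsilon}{K}\le\frac{2\sigma}{K}+\frac32\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:excess}}\label{app:excess}

\begin{proof}
Keep the notation above. Since $\E[D_iv_i]=0$, taking expectations in \eqref{eq:split} gives $\E[a_k]\le\gamma_{N/K}$. Also $\E[\inf_wR_{S_k}(w)]\le\E[R_{S_k}(w^*)]=R(w^*)$. The variables $R(w_k)-R(w^*)$ are thus independent and non-negative, with mean at most $\mu:=\gamma_{N/K}+\Delta_{\mathrm{opt}}$. By Markov's inequality, their minimum exceeds $3\mu$ with probability at most $3^{-K}\le\delta/4$. As before, $\max_k|b_k|\le\varepsilon$ with probability at least $1-\delta/2$, and on that event the choice of $\hat k$ gives $R(w_{\hat k})\le\min_kR(w_k)+2\varepsilon$. A union bound completes the proof.
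\end{proof}

\end{document}
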